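\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}

\title{Online Sparse Linear Regression with Extra Feature Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online sparse linear regression, a learner reads only $b$ of the $d$ features of each example before predicting its label, and competes with the best $k$-sparse linear predictor. Without assumptions on the data, Foster, Kale and Karloff obtained regret of order $\sqrt T$, whereas logarithmic regret is possible when every feature is visible. We determine how the minimax regret depends on $T$ for every budget $b\ge k$. For $d\ge 2k$ there is a sharp threshold: with $2k$ features the regret is $O(d^4\log T)$, which is optimal in $T$, and with $2k-1$ features it is $\tilde\Theta(\sqrt T)$. If the learner may read further features after predicting, up to $2k$ in total, a third rate appears: the regret is $\tilde\Theta(T^{1/3})$ whenever $k<b<2k$. Finally, if $2k$ features may be read in only $N$ rounds, the regret is $\tilde\Theta(\min\{\sqrt T,T^2/N^2\})$. Our algorithms build on the analysis of best-action queries by Russo et al., in which randomly placed queries earn a negative regret that cancels the second-order term of the learning algorithm.
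\end{abstract}

\section{Introduction}

In many prediction tasks the features have a price. A physician, for instance, can order only a few of the available tests before making an assessment. Online sparse linear regression \cite{Kale14,FKK16} models this constraint. In each of $T$ rounds, the learner reads at most $b$ coordinates of a vector in $\R^d$, predicts a label, and suffers the square loss. Its \emph{regret} is measured against the best linear predictor with at most $k$ nonzero weights.

Foster, Kale and Karloff \cite{FKK16} settled the computational side of the problem: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm has regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$. They also gave an inefficient algorithm with regret $O\big(\frac{d^2}{(b-k)^2}\sqrt{kT\log d}\big)$ for $b\ge k+2$. This leaves a large statistical gap, since a learner that sees all the features has regret logarithmic in $T$ \cite{Vovk01,AW01,Ger13}. Kale et al.\ \cite{KKLP17} obtained logarithmic regret from limited observations when the labels follow a sparse linear model and the design has a restricted isometry property. They asked for better bounds in the agnostic case and for matching lower bounds. We answer the information-theoretic form of this question, as far as the dependence on $T$ is concerned.

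Our starting point is a result about a different problem. Russo et al.\ \cite{RCC24} study prediction with experts when an oracle reveals the best action of the round in $N$ rounds. They place the queries uniformly at random and show that the resulting gain is an $N/T$ fraction of a quantity that also bounds the second-order term of Hedge. The two cancel when the learning rate is tied to the query rate. In regression there is no oracle, but extra features can play its part. A learner that samples a sparse predictor pays for the variance of its prediction, and extra features let it recover a fraction of that variance.

\subsection{Our Model}

Fix integers $1\le k\le b\le m\le d$ with $k<d$, and a horizon $T\ge2$. An oblivious adversary chooses examples $(x_t,y_t)\in\R^d\times[-1,1]$ with $\|x_t\|_2\le1$. In round $t$, the learner reads at most $b$ coordinates of $x_t$, predicts $\hat y_t\in\R$, and observes $y_t$. It may then read more coordinates of $x_t$, up to a total of $m$ in the round. The \emph{standard protocol} of \cite{FKK16} is $m=b$. Protocols with additional observations appear in \cite{KKLP17,LLXN25}.

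Let $W=\{w\in\R^d:\|w\|_0\le k,\ \|w\|_2\le1\}$ and $\ell_t(w)=(\ip{w}{x_t}-y_t)^2$, so that $\ell_t(w)\in[0,4]$ on $W$. The regret of an algorithm $\cA$ is
\[
R_T(\cA)=\sup_{(x_t,y_t)_{t\le T}}\Big\{\E\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{w\in W}\sum_{t=1}^T\ell_t(w)\Big\},
\]
and the minimax regret is its infimum over $\cA$. Our lower bounds allow arbitrary measurable predictions, and coordinates chosen adaptively within a round. Our algorithms choose all coordinates at the start of the round and predict linearly.

Throughout, $\log$ is the natural logarithm and
\[
n=\min\{2k,d\}
\]
is the number of coordinates that suffices to evaluate any two predictors of $W$. In $\Theta(\cdot)$ and $\tilde\Theta(\cdot)$ we treat $k$ and $d$ as constants, and the tilde hides powers of $\log T$.

\subsection{Our Results}

The following table covers all budgets. The constants hidden in it are universal.

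\begin{center}
\begin{tabular}{lll}
\toprule
Budgets & Upper bound & Lower bound\\
\midrule
$b\ge n$ & $O(d^4\log T)$ & $\Omega(\log T)$\\
$k<b<n\le m$ & $O\big((d^4\log T)^{2/3}\,T^{1/3}\big)$ & $\Omega(k^{-4}\,T^{1/3})$\\
$b=k$ or $m<n$ & $O(d^2\sqrt{T\log T})$ & $\Omega(k^{-4}\sqrt T)$\\
\bottomrule
\end{tabular}
\end{center}

The upper bound in the last row (Lemma~\ref{lem:bandit}) and the lower bound in the first row (Proposition~\ref{prop:easy}) follow from standard arguments, which we include for completeness.

\paragraph{Standard protocol.} For $m=b$, a single feature separates the slow rate from the fast one.
\begin{itemize}
\item With $n$ features per round, the regret is $O(d^4\log T)$ on every sequence (Theorem~\ref{thm:log}).
\item With $n-1$ features it is $\Omega(k^{-4}\sqrt T)$, even for i.i.d.\ data that follow a $k$-sparse linear model (Theorem~\ref{thm:lb}).
\end{itemize}
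For constant $k$ and $b$, the bound of \cite{FKK16} is nontrivial once $T$ exceeds roughly $d^4$. Up to logarithmic factors, ours is smaller from that point on.

\paragraph{Observations after the prediction.} Suppose that $m\ge n$.
\begin{itemize}
\item Predicting with $k+1$ features gives regret $\tilde O(T^{1/3})$ (Theorem~\ref{thm:third}), while predicting with $k$ forces regret of order $\sqrt T$ (Proposition~\ref{prop:easy}).
\item The exponent $1/3$ cannot be improved for any $b<n$, even if all of $x_t$ is revealed after the prediction (Theorem~\ref{thm:lb}).
\end{itemize}

\paragraph{Sublinear queries.} Suppose that the learner reads $k$ features per round, except in $N$ \emph{query rounds}, in which it may read $n$. The minimax regret is then $\tilde\Theta(\min\{\sqrt T,T^2/N^2\})$ (Theorems~\ref{thm:budget} and~\ref{thm:lb-budget}). Thus $k+o(1)$ features per round on average are enough to beat $\sqrt T$.

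\subsection{Technical Challenges}

Let $V_t$ be the variance of $\ip{w}{x_t}$ when $w$ is drawn from the learner's current distribution. Extra features earn a negative regret proportional to $V_t$. For the cancellation to work, the second-order term of the learning algorithm must also be proportional to $V_t$. Estimating the loss from uniformly sampled coordinates does not achieve this: two predictors with disjoint supports may nearly agree on $x_t$ although the individual features are large. We therefore estimate the loss function from the \emph{difference} between the losses of two predictors, one of which is drawn by leverage score. The estimate has small mean square under the current distribution, but it can be very large at predictors of small probability. For this reason we replace Hedge by a log-determinant regularizer, whose stability depends only on the mean square.

For the lower bounds, a learner that reads more than $k$ features may outperform every sparse predictor, and we must limit this gain. We construct two sparse predictors whose difference has magnitude of order $\delta$, with a sign that is almost independent of any $n-1$ features. Reading $n-1$ features then yields only $O(\delta^4)$ negative regret and $O(\delta^4)$ information per round. Three choices of parameters give the rates $\sqrt T$, $T^{1/3}$ and $T^2/N^2$.

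\section{Related Work}

\paragraph{Regression with limited observations.} The problem was posed by Kale \cite{Kale14}, following work on learning with costly features \cite{ZBGGS13}. After the hardness result of \cite{FKK16}, attention turned to efficient algorithms under conditions on the design \cite{KKLP17,Ito17,LLXN25}. We impose no such conditions, and accordingly our algorithms do not run in polynomial time. In attribute-efficient learning \cite{CSS11,HK12}, only the training examples are partially observed. To our knowledge, neither the threshold at $2k$ nor the rate $T^{1/3}$ has appeared before, although we have not surveyed the most recent preprints on this model.

\paragraph{Queries and probes.} Russo et al.\ \cite{RCC24} show that $N$ best-action queries give regret of order $\min\{\sqrt T,T/N\}$ with full feedback, and $\min\{T/\sqrt N,T^2/N^2\}$ when feedback arrives only in query rounds. We take two things from their work. One is the cancellation described above. The other is the plan of the lower bound: a pair of instances with one parameter for the gap and another that limits the value of a query. Comparison probes give fast rates in online optimization and in bandits \cite{BGIKM23,Guan26}, and Di Gregorio et al.\ \cite{DGLR26} express their benefit as a variance. All of these oracles give advance information about the losses. Our learner sees only features before it predicts.

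\paragraph{Limited expert advice.} The closest results are those of Saad and Blanchard \cite{SB23}. For $K$ experts and exp-concave losses, they predict with the midpoint of two sampled experts and estimate losses by differences, as do Thune and Seldin \cite{TS18}. They obtain regret independent of $T$ from two observations per round, and show that one observation forces regret of order $\sqrt T$. We use both of these devices. Their regret is necessarily at least linear in $K$ for a fixed number of observations, so applying it to a discretization of $W$ gives a bound that is polynomial in $T$ and exponential in $k$. The budgets strictly between $k$ and $2k$ have no counterpart in their model.

\paragraph{Tools.} The log-determinant regularizer comes from work on linear and contextual bandits \cite{FGMZ20,ZL22,LWZ23}. Sampling by leverage scores is standard in least squares approximation \cite{CM17}. The one-coordinate estimate of an inner product in Section~\ref{sec:third} is from \cite{CHW12,HK12}.

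\section{Follow the Regularized Leader with $N$ Feature Queries}

All our algorithms maintain a distribution over $W$ with the same update rule. We first describe this rule and prove its basic guarantee, which is a version of the analyses in \cite{ZL22,LWZ23}.

Let $\cF$ be the space of functions on $W$ given by polynomials of degree at most two. It contains the constants and every $\ell_t$, and its dimension satisfies
\[
D\le (d+1)(d+2)/2.
\]
Let $\psi:W\to\R^D$ list a basis of $\cF$. All distributions on $W$ below have finite support. For such a distribution $p$ and $f\in\cF$, write
\[
p(f)=\E_{w\sim p}f(w),\qquad \|f\|_p^2=\E_{w\sim p}f(w)^2,\qquad H(p)=\E_{w\sim p}\,\psi(w)\psi(w)^\top.
\]
Given $\eta>0$ and functions $f_1,f_2,\ldots\in\cF$, the update rule is
\begin{equation}\label{eq:ftrl}
p_i\in\arg\min_p\Phi_i(p),\qquad \Phi_i(p)=\eta\sum_{j<i}p(f_j)-\log\det H(p),
\end{equation}
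with ties broken deterministically. The objective depends on $p$ only through $H(p)$, because $1\in\cF$. The matrices $H(p)$ form a compact convex set, which contains a positive definite matrix since $\psi(W)$ spans $\R^D$. Hence $p_i$ exists and $H(p_i)$ is positive definite.

\begin{lemma}\label{lem:ftrl}
Suppose that $\eta\|f_i\|_{p_i}\le1/2$ for all $i\le N$. For $u\in W$, let $p^*=(1-\frac1T)\delta_u+\frac1Tp_1$, where $\delta_u$ is the point mass at $u$. Then
\[
\sum_{i=1}^N\big(p_i(f_i)-p^*(f_i)\big)\le\frac{D\log T}{\eta}+\eta\sum_{i=1}^N\|f_i\|_{p_i}^2.
\]
\end{lemma}

\begin{proof}
Fix $i$, and let $H=H(p_i)$ and $M=H^{-1/2}H(p_{i+1})H^{-1/2}$. As a function of the matrix, $\Phi_i$ is a linear term plus $-\log\det$. First-order optimality of $H$ therefore gives
\[
\Phi_i(p_{i+1})\ge\Phi_i(p_i)+\tr M-D-\log\det M.
\]
Write $1=\ip{e}{\psi}$ and $f_i=\ip{c}{\psi}$, and let $G$ be the symmetric part of $H^{1/2}ec^\top H^{1/2}$. Then $p_i(f_i)=\tr G$ and $p_{i+1}(f_i)=\tr(GM)$. Moreover,
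\[
\|G\|_F\le\|H^{1/2}e\|_2\,\|H^{1/2}c\|_2=\|f_i\|_{p_i},
\]
so the eigenvalues of $\eta G$ lie in $[-\frac12,\frac12]$. It follows that
\begin{align*}
\Phi_{i+1}(p_{i+1})-\Phi_i(p_i)&\ge\tr\big((I+\eta G)M\big)-D-\log\det M\\
&\ge\log\det(I+\eta G)\\
&\ge\eta\,p_i(f_i)-\eta^2\|f_i\|_{p_i}^2.
\end{align*}
The second step applies $\tr X-D\ge\log\det X$ to $X=M^{1/2}(I+\eta G)M^{1/2}$. The third uses $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. Now sum over $i$ and use $\Phi_{N+1}(p_{N+1})\le\Phi_{N+1}(p^*)$. Since $H(p^*)\succeq H(p_1)/T$, we have $\log\det H(p_1)-\log\det H(p^*)\le D\log T$, and the lemma follows.
\end{proof}

Our loss estimates use the kernel $K_i(u,v)=\psi(u)^\top H(p_i)^{-1}\psi(v)$. Directly from its definition, for all $f\in\cF$ and $u\in W$,
\begin{equation}\label{eq:kernel}
\E_{v\sim p_i}[K_i(u,v)f(v)]=f(u),\qquad \|K_i(\cdot,u)\|_{p_i}^2=K_i(u,u),\qquad \E_{v\sim p_i}K_i(v,v)=D.
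\end{equation}
Taking $f=1$ and applying Cauchy--Schwarz shows that $K_i(u,u)\ge1$. By the last identity,
\[
q_i(v)=p_i(v)\,K_i(v,v)/D
\]
is a probability distribution, where $p_i(v)$ denotes the mass of $v$.

\subsection{$2k$ Features: An $O(d^4\log T)$ Regret Bound}

\begin{theorem}\label{thm:log}
If $b\ge n$, there is an algorithm $\cA$ with
\[
R_T(\cA)\le256D^2\log T+4\le64(d+2)^4\log T+4.
\]
\end{theorem}

We describe the algorithm in a form that also serves the next two subsections. For $\lambda\in(0,1]$ and $\xi\ge0$, a \emph{$(\lambda,\xi)$-averaging rule} is a randomized procedure that takes a distribution $p$, reads some coordinates of $x$, and outputs $\hat y$ such that, whenever $\|x\|_2\le 1$,
\[
\E\hat y=\E_{w\sim p}\ip wx,\qquad \Var(\hat y)\le(1-\lambda)\Var_{w\sim p}\ip wx+\xi.
\]
Algorithm~\ref{alg} spreads $N$ queries uniformly over time. Each query is used either to apply such a rule or to estimate the loss.

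\begin{algorithm}[h]
\caption{Log-determinant FTRL with feature queries}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a number of queries $N\in\{1,\dots,T\}$ and a $(\lambda,\xi)$-averaging rule
\State Split the rounds into consecutive nonempty blocks $I_1,\dots,I_N$ of length at most $\tau=\lceil T/N\rceil$
\State Set $\eta=\lambda/(128\tau^2D)$
\For{$i=1,\dots,N$}
  \State Compute $p_i$ by \eqref{eq:ftrl} and set $f_i=0$
  \State Draw $t_i$ uniformly from $I_i$ and toss a fair coin
  \For{$t\in I_i$}
    \If{$t=t_i$ and the coin shows heads}
      \State Predict by applying the averaging rule to $p_i$
    \Else
      \State Draw $w_t\sim p_i$, read $x_t$ on its support, and predict $\ip{w_t}{x_t}$
    \EndIf
    \State Observe $y_t$
    \If{$t=t_i$ and the coin shows tails}
      \State Draw $v\sim q_i$ independently and read $x_t$ on its support
      \State Set $f_i=2|I_i|\,\dfrac{D}{K_i(v,v)}\,\big(\ell_t(v)-\ell_t(w_t)\big)\,K_i(\cdot,v)$
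    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

A tails query reads at most $k$ coordinates before the prediction and at most $n$ in total. If $b\ge n$, all of them can be read beforehand.

For $t\in I_i$, let $\bar\ell_t=p_i(\ell_t)$ and $V_t=\Var_{w\sim p_i}\ip{w}{x_t}$. By the bias--variance decomposition, the averaging rule has expected loss at most $\bar\ell_t-\lambda V_t+\xi$. It is used in round $t$ with probability $1/(2|I_i|)\ge1/(2\tau)$, independently of $p_i$. Otherwise the expected loss is $\bar\ell_t$. This gives the counterpart of the decomposition for uniform queries in \cite{RCC24}.

\begin{observation}\label{obs}
Algorithm~\ref{alg} satisfies
\[
\E\sum_t(\hat y_t-y_t)^2\le\E\sum_t\bar\ell_t-\frac{\lambda}{2\tau}\,\E\sum_tV_t+\frac{N\xi}2.
\]
\end{observation}

The same variances control the loss estimates. Let $\E_i$ denote expectation conditioned on the blocks before $I_i$.

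\begin{lemma}\label{lem:est}
For every block $i$,
\[
\E_if_i=\sum_{t\in I_i}(\ell_t-\bar\ell_t),\qquad \|f_i\|_{p_i}\le8\tau D,\qquad \E_i\|f_i\|_{p_i}^2\le64\tau D\sum_{t\in I_i}V_t.
\]
\end{lemma}

\begin{proof}
For independent $v\sim q_i$ and $w\sim p_i$, let
\[
g_t=\frac{D}{K_i(v,v)}\big(\ell_t(v)-\ell_t(w)\big)K_i(\cdot,v).
\]
For each $t\in I_i$, with probability $1/(2|I_i|)$ the function $f_i$ is a copy of $2|I_i|g_t$. With the remaining probability it is zero.

The factor $D/K_i(v,v)$ turns an expectation over $q_i$ into one over $p_i$. The first identity in \eqref{eq:kernel}, applied to $\ell_t-\ell_t(w)\in\cF$, then gives $\E_ig_t=\ell_t-\bar\ell_t$. This proves the first assertion.

By the second identity in \eqref{eq:kernel},
\[
\|g_t\|_{p_i}^2=\frac{D^2}{K_i(v,v)}\big(\ell_t(v)-\ell_t(w)\big)^2\le16D^2,
\]
which proves the second assertion. Finally, $|\ell_t(v)-\ell_t(w)|\le4|\ip{v-w}{x_t}|$, so
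\[
\E_i\|g_t\|_{p_i}^2=D\,\E_{v,w\sim p_i}\big(\ell_t(v)-\ell_t(w)\big)^2\le32DV_t.
\]
Multiplying by $2|I_i|\le2\tau$ and summing over $t\in I_i$ proves the third.
\end{proof}

\begin{lemma}\label{lem:master}
The regret of Algorithm~\ref{alg} is at most
\[
\frac{128\,\tau^2D^2\log T}{\lambda}+\frac{N\xi}2+4.
\]
\end{lemma}

\begin{proof}
Fix the examples and a best predictor $u\in W$. By Lemma~\ref{lem:est}, $\eta\|f_i\|_{p_i}\le\lambda/(16\tau)\le1/2$, so Lemma~\ref{lem:ftrl} applies. The distribution $p^*$ is deterministic, and therefore
\[
\E_i\big[p_i(f_i)-p^*(f_i)\big]=\sum_{t\in I_i}\big(\bar\ell_t-p^*(\ell_t)\big).
\]
Also $p^*(\ell_t)\le\ell_t(u)+4/T$. Taking expectations in Lemma~\ref{lem:ftrl} yields
\[
\E\sum_t\bar\ell_t-\sum_t\ell_t(u)\le\frac{D\log T}\eta+64\eta\tau D\;\E\sum_tV_t+4.
\]
By Observation~\ref{obs}, the regret is at most
\[
\frac{D\log T}\eta+\Big(64\eta\tau D-\frac\lambda{2\tau}\Big)\E\sum_tV_t+\frac{N\xi}2+4.
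\]
The middle coefficient vanishes for our choice of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
The \emph{midpoint rule} draws $w,w'\sim p$ independently and outputs $\frac12\ip{w+w'}{x}$. It reads at most $n$ coordinates and is a $(\frac12,0)$-averaging rule. Apply Lemma~\ref{lem:master} with $N=T$, so that $\tau=1$.
\end{proof}

\subsection{One Extra Feature: An $\tilde O(T^{1/3})$ Regret Bound}\label{sec:third}

With $k+1$ features the learner can no longer evaluate a midpoint. It can still move its prediction slightly toward a noisy estimate of the mean.

\begin{theorem}\label{thm:third}
If $b\ge k+1$ and $m\ge n$, there is an algorithm $\cA$ with
\[
R_T(\cA)\le39\,(D^2\log T)^{2/3}\,T^{1/3}+4.
\]
\end{theorem}

\paragraph{Algorithm description.} We run Algorithm~\ref{alg} with $N=T$ and the following rule. Let $\bar w=\E_{w\sim p}w$. Draw a coordinate $j$ with probability $\bar w_j^2/\|\bar w\|_2^2$ and set $Z=\|\bar w\|_2^2\,x_j/\bar w_j$; if $\bar w=0$, set $Z=0$. Independently draw $w\sim p$, and output
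\[
\hat y=(1-\lambda)\ip wx+\lambda Z.
\]
This rule reads at most $k+1$ coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:third}]
We have $\E Z=\ip{\bar w}x$ and $\E Z^2\le\|\bar w\|_2^2\|x\|_2^2\le1$. Hence $\hat y$ has the required mean, and
\[
\Var(\hat y)\le(1-\lambda)^2\Var_{w\sim p}\ip wx+\lambda^2.
\]
So this is a $(\lambda,\lambda^2)$-averaging rule. With $C=128D^2\log T$, Lemma~\ref{lem:master} bounds the regret by $C/\lambda+\lambda^2T/2+4$. If $C\le T$, the choice $\lambda=(C/T)^{1/3}$ gives $\frac32C^{2/3}T^{1/3}+4$. If $C>T$, always predicting $0$ has regret at most $T\le C^{2/3}T^{1/3}$. We conclude because $\frac32\cdot128^{2/3}<39$.
\end{proof}

\subsection{Sublinear Queries: An $\tilde O(T^2/N^2)$ Regret Bound}

\begin{theorem}\label{thm:budget}
For $1\le N\le T$, there is an algorithm $\cA$ that reads at most $n$ coordinates in $N$ rounds, at most $k$ in all other rounds, and satisfies
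\[
R_T(\cA)\le\min\Big\{16D\sqrt{T\log T},\ 256D^2\lceil T/N\rceil^2\log T\Big\}+4.
\]
\end{theorem}

The first term needs no queries. It comes from treating the problem as a linear bandit in dimension $D$.

\begin{lemma}\label{lem:bandit}
For $b=m=k$, there is an algorithm $\cA$ with $R_T(\cA)\le16D\sqrt{T\log T}+4$.
\end{lemma}

\begin{proof}
Let $\rho=D\log T/T$. If $\rho>1/2$, predicting $0$ has regret at most $T\le2D\log T$, which suffices. Otherwise, apply \eqref{eq:ftrl} in every round with $\eta=\sqrt{\rho/(32D)}$. In round $t$, draw $v\sim(1-\rho)p_t+\rho q_t$, predict $\ip v{x_t}$, and set
\[
f_t=\frac{\ell_t(v)\,K_t(\cdot,v)}{1-\rho+\rho K_t(v,v)/D}.
\]
By \eqref{eq:kernel}, conditionally on the past, $\E f_t=\ell_t$ and $\E\|f_t\|_{p_t}^2\le16D/(1-\rho)\le32D$. The AM--GM inequality in the denominator gives $\|f_t\|_{p_t}\le\sqrt{8D/\rho}=1/(2\eta)$. Sampling from $q_t$ costs at most $4\rho$ per round. By Lemma~\ref{lem:ftrl}, the regret is at most
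\[
\frac{D\log T}\eta+32\eta DT+4\rho T+4=2D\sqrt{32\,T\log T}+4D\log T+4.
\]
The claim follows from $\log T\le\sqrt{T\log T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
The first bound is Lemma~\ref{lem:bandit}. The second is Lemma~\ref{lem:master} with the midpoint rule. Run the algorithm whose bound is smaller.
\end{proof}

\section{Lower Bounds}

Our main lower bounds come from one pair of i.i.d.\ instances $\Pb^+$ and $\Pb^-$, with parameters $\theta,\Lambda\in(0,1]$. Set
\[
\delta=\frac{\sqrt{\Lambda/10}}{n},\qquad a=\frac1{2\sqrt{nk}},\qquad h=a\delta.
\]
Since $2\le n\le2k$, we have
\begin{equation}\label{eq:h}
\frac{\Lambda}{320k^4}\le h^2=\frac{\Lambda}{40n^3k}\le\frac\Lambda{320}.
\end{equation}

The features have the same law in both instances. Let $\sigma$ be a uniform sign. Independently, let $U_1,\dots,U_{n-1}$ be i.i.d.\ with density $\cos^2(\pi u/2)$ on $[-1,1]$. Put $U_0=-\delta\sigma$ and $U_n=\delta\sigma$, and define the coordinates of $x$ by
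\[
x_j=\frac{U_j-U_{j-1}}{2\sqrt n}\quad(j\le n),\qquad x_j=0\quad(j>n).
\]
Then $\|x\|_2\le1$, and $x$ determines $\sigma$ and all the $U_j$. Let $S^+=\{1,\dots,k\}$ and $S^-=\{k+1,\dots,n\}$. The predictors $w^\pm=\pm\mathbf 1_{S^\pm}/\sqrt k$ belong to $W$, and the sums telescope to give
\[
\ip{w^\pm}x=aU_k\pm h\sigma.
\]
Under $\Pb^\pm$, the label $y\in\{-1,1\}$ has conditional mean
\[
\mu^\pm(x)=aU_k\pm\theta h\sigma.
\]
Note that $|\mu^\pm|\le a(1+\delta)\le1/2$.

Let $x_{-j}$ be $x$ with coordinate $j$ removed, and let $\beta_j=\E[\sigma\mid x_{-j}]$. We first show that omitting any one of the first $n$ coordinates hides $\sigma$.

\begin{lemma}\label{lem:hide}
It holds that $\sum_{j=1}^n\E\beta_j^2\le\Lambda$.
\end{lemma}

\begin{proof}
Take partial sums of the coordinates from the left and from the right. This shows that observing $x_{-j}$ is equivalent to observing
\[
(U_i+\delta\sigma)_{1\le i<j}\quad\text{and}\quad(U_i-\delta\sigma)_{j\le i\le n-1}.
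\]
Let $r_+$ and $r_-$ be the densities of this vector given $\sigma=1$ and $\sigma=-1$. Both are products of $n-1$ factors, and corresponding factors differ by a shift of $2\delta$.

The square root of the density of $U_1$ is $g(u)=\cos(\pi u/2)\mathbf 1\{|u|\le1\}$. It is absolutely continuous with $\|g'\|_2^2=\pi^2/4$, so $\|g(\cdot+2\delta)-g\|_2^2\le\pi^2\delta^2$. The squared Hellinger distance is subadditive over products, and hence
\[
\E\beta_j^2=\int\frac{(r_+-r_-)^2}{2(r_++r_-)}\le\int\big(\sqrt{r_+}-\sqrt{r_-}\big)^2\le(n-1)\pi^2\delta^2.
\]
The sum over $j$ is at most $10n^2\delta^2=\Lambda$.
\end{proof}

Call $\cA$ an \emph{$(N_1,N_2)$-learner} if, on every run, there are at most $N_1$ rounds in which it reads all of the first $n$ coordinates before predicting, and at most $N_2$ rounds in which it has read all of them by the end of the round. It is otherwise unrestricted.

\begin{lemma}\label{lem:lb}
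If $\theta^2\Lambda(\Lambda T+N_2)\le1$, then every $(N_1,N_2)$-learner $\cA$ satisfies
\[
R_T(\cA)\ge h^2\,(\theta T-3N_1-4\Lambda T).
\]
\end{lemma}

\begin{proof}
Let $R^\pm$ be the expected regret against the fixed predictor $w^\pm$ when the examples are drawn from $\Pb^\pm$. Then $R_T(\cA)\ge(R^++R^-)/2$. By conditioning on the random seed, it suffices to bound $R^++R^-$ for a deterministic learner.

Let $J_t$ be the smallest index in $\{1,\dots,n\}$ that is unread when the learner predicts in round $t$, with $J_t=0$ if there is none. Fix the past, and write $(x,y)$ for the example of round $t$. For $j\ge1$, the event $\{J_t=j\}$ and the prediction on that event are determined by $x_{-j}$. Indeed, we can simulate the learner from $x_{-j}$ and stop if it asks for coordinate $j$.

Under $\Pb^+$, the expected regret of the round given $x$ is
\[
(\hat y_t-\mu^+)^2-(1-\theta)^2h^2.
\]
On $\{J_t=j\}$ with $j\ge1$, the conditional expectation of the first term given $x_{-j}$ is at least $\Var(\mu^+\mid x_{-j})$. There are two cases.
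\begin{itemize}
\item If $j\in S^-$, then $x_{-j}$ determines $\ip{w^+}x$, and $\mu^+=\ip{w^+}x-(1-\theta)h\sigma$. The conditional variance is $(1-\theta)^2h^2(1-\beta_j^2)$.
\item If $j\in S^+$, then $x_{-j}$ determines $\ip{w^-}x$, and $\mu^+=\ip{w^-}x+(1+\theta)h\sigma$. The conditional variance is $(1+\theta)^2h^2(1-\beta_j^2)$.
\end{itemize}
On $\{J_t=0\}$, the expected regret given $x$ is at least $-h^2$. Using Lemma~\ref{lem:hide} and $(1+\theta)^2\le4$, and arguing symmetrically for $\Pb^-$, we obtain
\[
R^\pm\ge h^2\sum_{t=1}^T\Big(4\theta\,\Pb^\pm[J_t\in S^\pm]-\Pb^\pm[J_t=0]-4\Lambda\Big).
\]
Now $\Pb^+[J_t\in S^+]=\Pb^+[J_t\notin S^-]-\Pb^+[J_t=0]$, and $\sum_t\Pb^\pm[J_t=0]\le N_1$. Therefore
\begin{equation}\label{eq:sum}
R^++R^-\ge h^2\Big(4\theta\sum_{t=1}^T\big(\Pb^+[J_t\notin S^-]+\Pb^-[J_t\in S^-]\big)-6N_1-8\Lambda T\Big).
\end{equation}

\begin{claim}
The Kullback--Leibler divergence between the laws of the learner's transcript under $\Pb^+$ and $\Pb^-$ is at most $16\theta^2h^2(\Lambda T+N_2)$.
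\end{claim}

\begin{proof}
Fix a round and its past. Let $J'$ be the smallest index in $\{1,\dots,n\}$ that is unread at the end of the round, with $J'=0$ if there is none. Set $x_{-0}=x$ and $\beta_0=\sigma$. The observations of the round are a function of $O=(J',x_{-J'},y)$, so it suffices to bound the divergence of $O$.

As before, the event $\{J'=j\}$ is determined by $(x_{-j},y)$. Since $x$ has the same law in both instances, the likelihood ratio of $O$ on this event is
\[
L=\frac{1+y\nu_j^+}{1+y\nu_j^-},\qquad\text{where }\nu_j^\pm=\E[\mu^\pm\mid x_{-j}].
\]
We have $\nu_j^+-\nu_j^-=2\theta h\beta_j$ and $|\nu_j^\pm|\le1/2$, so $(L-1)^2/L\le16\theta^2h^2\beta_{J'}^2$. Using $\E^+[1/L]=1$ and Lemma~\ref{lem:hide},
\[
\E^+\log L\le\E^+[L-1]=\E^+\frac{(L-1)^2}L\le16\theta^2h^2\big(\Lambda+\Pb^+[J'=0]\big).
\]
The claim follows from the chain rule, because $J'=0$ in at most $N_2$ rounds.
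\end{proof}

By \eqref{eq:h} and the hypothesis, the divergence is at most $1/20$. By Pinsker's inequality, the two laws of the transcript are within total variation distance $1/2$. Since $J_t$ is a function of the transcript, each summand in \eqref{eq:sum} is at least $1/2$. This proves the lemma.
\end{proof}

We first apply the lemma to fixed budgets.

\begin{theorem}\label{thm:lb}
Every algorithm $\cA$ satisfies the following bounds.
\begin{itemize}
\item If $m<n$, then $R_T(\cA)\ge\sqrt T/(5120k^4)$.
\item If $b<n$, then $R_T(\cA)\ge T^{1/3}/(5120k^4)$, even when $m=d$.
\end{itemize}
\end{theorem}

\begin{proof}
If $m<n$, then $\cA$ is a $(0,0)$-learner. Take $\theta=1$ and $\Lambda=1/(8\sqrt T)$, so that $\theta^2\Lambda^2T=1/64$.

If $b<n$, then $\cA$ is a $(0,T)$-learner. Take $\theta=T^{-1/3}$ and $\Lambda=\theta/8$, so that $\theta^2\Lambda(\Lambda T+T)\le1/4$.

In both cases $4\Lambda\le\theta/2$. Lemma~\ref{lem:lb} and \eqref{eq:h} give $R_T(\cA)\ge\Lambda\theta T/(640k^4)$, which is the stated bound.
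\end{proof}

In the first case $\theta=1$, so $\E^\pm[y\mid x]=\ip{w^\pm}x$ and the data follow a $k$-sparse linear model. The next bound matches Theorem~\ref{thm:budget}. It holds even if ordinary rounds allow $n-1$ coordinates and query rounds reveal the whole vector.

\begin{theorem}\label{thm:lb-budget}
Let $1\le N\le T$. If $\cA$ reads $n$ or more coordinates in at most $N$ rounds, then
\[
R_T(\cA)\ge\frac1{10240k^4}\min\Big\{\sqrt T,\ \frac{T^2}{144N^2}\Big\}.
\]
\end{theorem}

\begin{proof}
If $N>T/12$, the minimum is less than $1$, and the bound follows from the first part of Proposition~\ref{prop:easy} below. Otherwise take
\[
\theta=\max\{12N/T,\ T^{-1/4}\}\le1,\qquad\Lambda=\frac1{16\theta^3T}.
\]
Then $N\le\theta T/12$, and $\Lambda\le\theta/16$ because $\theta^4T\ge1$. It follows that
\[
\theta^2\Lambda(\Lambda T+N)\le\theta^3\Lambda T=\frac1{16},\qquad \theta T-3N-4\Lambda T\ge\frac{\theta T}2.
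\]
Since $\cA$ is an $(N,N)$-learner, Lemma~\ref{lem:lb} and \eqref{eq:h} give $R_T(\cA)\ge1/(10240k^4\theta^2)$.
\end{proof}

Two elementary bounds complete the table. The first is the classical Bayesian argument (see \cite{Vovk01}), and the second is a routine two-point argument.

\begin{proposition}\label{prop:easy}
Every algorithm $\cA$ has $R_T(\cA)\ge\frac23\log(1+T/2)$. If $b=k$, then also $R_T(\cA)\ge\sqrt T/(16(k+1)^2)$, even when $m=d$.
\end{proposition}

\begin{proof}
For the first bound, let every feature vector be the first basis vector $e_1$. Draw $\omega$ uniformly from $[0,1]$, and let the labels be i.i.d.\ signs with mean $2\omega-1$. After $t-1$ labels, the expected posterior variance of $\omega$ is $1/(6(t+1))$. The expected regret against $(2\omega-1)e_1$ is therefore at least
\[
\sum_{t=1}^T\frac{2}{3(t+1)}\ge\frac23\log(1+T/2).
\]

For the second bound, let $s_1,\dots,s_{k+1}$ be independent uniform signs. Set $x_j=s_j/\sqrt{k+1}$ for $j\le k+1$, and $x_j=0$ otherwise. Let $c=1/(2(k+1))$ and $\theta=1/\sqrt T$. In instance $i\in\{1,2\}$, the label is a sign with conditional mean $\sum_j\alpha_js_j$, where $\alpha_i=c\sqrt{1-\theta}$ and $\alpha_j=c$ for $j\ne i$.

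The predictor $\sum_{j\ne i}\alpha_js_j$ corresponds to a vector in $W$, and its mean squared distance from the conditional mean is $\alpha_i^2$. The learner leaves some first index $J_t\le k+1$ unread when it predicts. By independence of the signs, its own mean squared distance is at least $\E\alpha_{J_t}^2$. Its expected regret in round $t$ is thus at least $\theta c^2\,\Pb_i[J_t\ne i]$.

The two conditional means lie in $[-\frac12,\frac12]$ and differ by at most $2c\theta\le\theta/2$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, each complete example contributes at most $\theta^2/3$. By Pinsker's inequality, $\Pb_1[J_t\ne1]+\Pb_2[J_t\ne2]\ge1/2$ for all $t\le T$. Averaging over the two instances gives regret at least $\theta c^2T/4$, as claimed.
\end{proof}

\section{Conclusions}

For budgets $b\ge k$, the minimax regret of online sparse linear regression grows as $\log T$, $T^{1/3}$ or $\sqrt T$. Beating $\sqrt T$ requires enough observations to compare two sparse predictors on the same example, and at least one extra feature at prediction time. Logarithmic regret requires enough features to evaluate both predictors before the label arrives.

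The logarithmic rate is tight in $T$ up to a constant, and the other rates are tight up to at most one factor of $\log T$. Our upper and lower bounds do not match in $d$ and $k$. In particular, we do not know how far the factor $d^4$ can be reduced, or how it should decrease as $b$ grows beyond $2k$. It also remains open whether efficient algorithms can attain the fast rates for arbitrary labels under conditions on the design such as those of \cite{KKLP17}.

\end{document}
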